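# Gaussian Approximations of the Posterior Stall qEUBO in Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected utility of the best option (qEUBO) is a standard acquisition function for preferential Bayesian optimization. Its convergence guarantee concerns the exact posterior, but in practice it is computed from a Gaussian approximation. We show that the guarantee does not survive this substitution. Take any Matérn prior with continuously differentiable paths on the unit cube, any query size, and the Gaussian approximation with exactly the right mean and covariance. With noise-free responses, simple regret almost surely fails to converge to zero unless the optimum is a vertex. With logistic noise of level $\lambda$, reaching a fixed small regret takes $\exp(\Theta(1/\lambda))$ queries. In contrast, with the exact posterior this number stays bounded as $\lambda\to0$. For the Laplace approximation with an RBF or Matérn prior in dimension $d$, reaching regret $\epsilon$ at low noise takes at least $(1/\lambda)^{c\epsilon^{-1/d}}$ queries. Finally, we construct a problem with three alternatives on which the Laplace approximation, expectation propagation, variational inference and moment matching all need exponentially many queries.

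## 1 INTRODUCTION

Preferential Bayesian optimization (PBO) searches for the alternative that a decision maker (DM) likes best by asking the DM to choose among a few alternatives at a time (González et al., 2017). A widely used acquisition function for this task is qEUBO, the expected utility of the best alternative in the query. Astudillo et al. (2023) proved that qEUBO is one-step Bayes optimal without noise and nearly so at low noise. They also proved that its Bayesian simple regret is $o(1/n)$ on finite domains under regularity conditions, and that batch expected improvement can be inconsistent under the same conditions.

These theorems use the exact posterior, which is not Gaussian. The efficient computation of qEUBO uses a Gaussian approximation of it. This work asks whether the convergence guarantee extends to the approximate algorithm, and finds that it fails at low noise, where qEUBO's justification is strongest.

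To see the difficulty, suppose a noise-free DM has chosen $x$ over $y$. Under the exact posterior, asking again has no value. Under a Gaussian approximation it has positive value as long as the *size* of the utility gap is uncertain, and repeating the question does not reduce that uncertainty. Such spurious values set a floor, and informative queries worth less than the floor are never asked. Our main task is to prove that a floor persists along the whole adaptive sequence of queries.

**Contributions.**

- We show that noise-free qEUBO is inconsistent for every Matérn prior with smoothness $\nu>1$ and every Gaussian approximation whose moments are accurate up to constant factors.
- For these approximations, we determine the dependence on the noise level: $\exp(\Theta(1/\lambda))$ queries are necessary and sufficient. A more reliable DM therefore eventually makes the algorithm exponentially slower.
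- We prove a lower bound for the Laplace approximation under constant-mean RBF and Matérn priors.
- We give one explicit instance that defeats four approximation methods, including the variational method used in the original experiments on qEUBO.

## 2 RELATED WORK

Lin et al. (2022) introduced the pairwise version of qEUBO. Its one-step optimality goes back to the analysis of recommendation sets by Viappiani and Boutilier (2010). Implementations typically use a Laplace approximation (Chu and Ghahramani, 2005) or variational inference (Astudillo et al., 2023). Wu and Gardner (2026) compute the knowledge gradient of a Gaussian approximation exactly, and observe that EUBO's queries cluster near the estimated optimum. Shao et al. (2026) study the rank of the likelihood Hessian under EUBO's queries. Both aim at better empirical performance.

The closest work is that of Takeno et al. (2023). Building on the description of the posterior as a skew Gaussian process (Benavoli et al., 2021), they observed that expectation propagation (EP) estimates means and credible intervals well, yet overestimates the probability that a loser is better than its winner. They argued from experiments that this can harm PBO. They also noted that the Laplace approximation is inaccurate at low noise, as Kuss and Rasmussen (2005) had found in classification. Their observation about EP is the mechanism behind our main theorem. To our knowledge, no regret lower bound has been derived from it.

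Phan et al. (2019) showed that Thompson sampling can incur linear regret under suitably constructed approximations of small divergence. Our main result holds for every approximation in a natural class, including exact moment matching.

Regret bounds for confidence-based PBO algorithms are known (Kayal et al., 2025). In that literature and in logistic bandits, a factor like $e^{C/\lambda}$ comes from the slope of the link function, and careful design removes it from the leading term (Faury et al., 2020). Our results show that approximate qEUBO does pay such a factor.

Finally, we borrow several techniques. Proposition 1 uses the averaging argument for greedy submodular maximization (Nemhauser et al., 1978). Bump perturbations are standard in lower bounds (Scarlett et al., 2017). Our upper bound uses a variance potential in the spirit of Bect et al. (2019). Integration by parts at EP fixed points appears in Dehaene and Barthelmé (2015).

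## 3 PROBLEM SETTING

The DM's utility $f:\mathbb X\to\mathbb R$ is drawn from a known Gaussian process (GP) prior. The $n$-th query is $X_n=(x_{n,1},\dots,x_{n,q})\in\mathbb X^q$, with $q\ge2$. The response is

$$r(X_n)=\operatorname*{argmax}_i\,\{f(x_{n,i})+\lambda\xi_{n,i}\},$$

where the $\xi_{n,i}$ are independent standard Gumbel variables and ties go to the smallest index. For $\lambda>0$ this gives the logistic likelihood $L_i(f(X))\propto\exp(f(x_i)/\lambda)$. For $\lambda=0$ responses are noise-free. The algorithm knows $\lambda$.

Let $\mathcal D^{(n)}$ be the data from the first $n$ queries. We write $\mathbf E_n$ and $\mathrm{sd}_n$ for expectation and standard deviation under the exact posterior, and set $\mu_n(x)=\mathbf E_n[f(x)]$. A *surrogate* is a GP law computed from $\mathcal D^{(n)}$, and a tilde marks quantities computed under it.

The first $n_0\ge0$ queries are independent and uniform on $\mathbb X^q$. For $n\ge n_0$, the query $X_{n+1}$ maximizes

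$$\alpha_n(X)=\widetilde{\mathbf E}_n\Big[\max_{x\in X}f(x)\Big]$$

over $\mathbb X^q$, with ties broken by any measurable function of the data. *Exact qEUBO* uses $\mathbf E_n$ in place of $\widetilde{\mathbf E}_n$.

Let $x^*$ maximize $f$ and let $\widehat x_n$ maximize $\mu_n$. Define

$$R_n=\mathbf E[f(x^*)-f(\widehat x_n)],\qquad N(\epsilon,\lambda)=\inf\{n:R_n\le\epsilon\}.$$

The sequence $R_n$ is nonincreasing. Since $\widehat x_n$ is the Bayes-optimal recommendation, our lower bounds apply to every recommendation rule.

## 4 qEUBO UNDER GAUSSIAN APPROXIMATIONS

### 4.1 qEUBO and the Exact Posterior

We first record a benchmark, which follows quickly from the one-step analysis of Astudillo et al. (2023). Let $C_q=W((q-1)/e)$, where $W$ is the Lambert function.

**Proposition 1.** *For any set $\mathcal N\subseteq\mathbb X$ of $K$ alternatives, exact qEUBO satisfies*

$$R_{n_0+n}\le\mathbf E\big[\max_{\mathbb X}f-\max_{\mathcal N}f\big]+e^{-n/K}R_0+K\lambda C_q.$$

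For a prior with $C^1$ paths on $[0,1]^d$, take $\mathcal N$ to be a grid. This gives $N(\epsilon,\lambda)=O(\epsilon^{-d}\log(1/\epsilon))$ uniformly over $0\le\lambda\le c\epsilon^{d+1}$.

### 4.2 qEUBO and Accurate Surrogates

A *contrast* is a finite sum $\ell(f)=\sum_ia_if(x_i)$ with $\sum_ia_i=0$. For $\kappa\ge1$, a surrogate is *$\kappa$-accurate* if, at all times and for all contrasts,

$$|\widetilde{\mathbf E}_n\ell-\mathbf E_n\ell|\le\kappa\,\mathrm{sd}_n(\ell),\qquad \kappa^{-1}\mathrm{sd}_n(\ell)\le\widetilde{\mathrm{sd}}_n(\ell)\le\kappa\,\mathrm{sd}_n(\ell).$$

*Moment matching*, which uses the exact posterior mean and covariance, is $1$-accurate.

A GP prior on $\mathbb X=[0,1]^d$ is *regular* if its paths are $C^1$ and its reproducing kernel Hilbert space $\mathcal H$ contains all smooth functions. Every Matérn prior with $\nu>1$ and a $C^1$ mean is regular. Indeed, its paths are $C^1$ (Da Costa et al., 2023), and $\mathcal H$ is the Sobolev space of order $\nu+d/2$ (Kanagawa et al., 2018).

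**Theorem 1.** *Fix a regular prior, $q$, $n_0$ and $\kappa$. For every $\eta>0$ there are $R,c>0$ with the following property. For every $\lambda\ge0$, every $\kappa$-accurate surrogate, every $n\le ce^{c/\lambda}$ and every recommendation $\widehat x$ based on $\mathcal D^{(n)}$,*

$$\mathbf P\big(x^*\text{ is not a vertex of }\mathbb X\ \text{ and }\ f(x^*)-f(\widehat x)\le R\big)\le\eta.$$

*For $\lambda=0$ this holds for all $n$. In that case, almost surely, either $x^*$ is a vertex or the simple regret does not converge to zero.*

The proof has three steps. First, qEUBO never compares very bad alternatives only with each other, so the shape of $f$ near its minimum stays uncertain. Second, a Gaussian surrogate assigns this uncertainty a value bounded away from zero, so qEUBO never spends a slot on an alternative very close to another one in the query. Third, well-separated alternatives cannot resolve the shape of $f$ near its maximum.

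The exponential dependence on $1/\lambda$ is sharp.

**Theorem 2.** *Fix a regular prior, $q$, $n_0$ and $\kappa$. For every sufficiently small $\epsilon>0$ there are $c,C>0$ such that every $\kappa$-accurate surrogate satisfies*

$$ce^{c/\lambda}\le N(\epsilon,\lambda)\le e^{C/\lambda}\qquad\text{for all }\lambda\in(0,1].$$

Both theorems are proved in Section A.

### 4.3 qEUBO and the Approximations Used in Practice

Practical approximations need not be $\kappa$-accurate uniformly in $n$ and $\lambda$, so they require separate arguments. The Laplace approximation is centered at the posterior mode and uses the Hessian of the negative log posterior as its precision.

**Theorem 3.** *Let $\mathbb X=[0,1]^d$, $q=2$ and $n_0\ge1$. Let the prior have constant mean and an isotropic RBF or Matérn ($\nu>1$) kernel, with any length scale. There is $c>0$ such that, for all sufficiently small $\epsilon$ and all $0<\lambda\le\epsilon^{2/d}$, qEUBO with the Laplace approximation satisfies*

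$$N(\epsilon,\lambda)\ge(1/\lambda)^{c\,\epsilon^{-1/d}}.$$

Here the stall is triggered by an initial comparison between two nearby alternatives, which has probability of order $\epsilon$.

Our last result also covers any fixed point of EP, and variational inference, which selects the Gaussian $Q$ minimizing $\mathrm{KL}(Q\,\|\,\text{posterior})$.

**Theorem 4.** *Let $\mathbb X=\{1,2,3\}$, $q=2$, $n_0=0$, and*

$$f(1)=0,\qquad f(2)=\theta,\qquad f(3)=2\theta-5/2,\qquad\theta\sim N(0,1).$$

*Approximate the posterior of $\theta$ by the Laplace method, EP, variational inference or moment matching. For every $\lambda\in(0,1]$,*

$$R_n\ge10^{-3}\qquad\text{for all }n\le e^{1/(8\lambda)}.$$

*For $\lambda=0$ and moment matching, $R_n\ge10^{-3}$ for all $n$.*

On this instance, Proposition 1 gives $R_n\le e^{-n/3}R_0+3\lambda C_2$ for exact qEUBO. Moreover, for $\lambda=0$ the instance satisfies the assumptions of the $o(1/n)$ theorem of Astudillo et al. (2023). By their Lemma B.2, those assumptions hold whenever ties have probability zero and responses are correct with a constant probability above $1/2$. Thus that theorem cannot be extended even to the Gaussian with the exact posterior moments. Theorems 3 and 4 are proved in Section B.

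## 5 CONCLUSION

Accurate posterior means and covariances are not enough for qEUBO to converge. Its guarantee relies on the posterior giving almost no value to questions that have been settled, and Gaussian approximations lose this property at low noise. This supports methods that sample the exact posterior.

Our results have limits. The constants in Theorems 1–3 are not explicit and may be very small, so we make no prediction for a particular query budget. Hyperparameters are fixed. Theorem 1 does not cover the RBF kernel, whose Hilbert space contains no bump functions. Theorem 4 uses a rank-one prior, and we leave open whether EP or variational inference stalls under stationary kernels.

## A PROOFS OF PROPOSITION 1 AND THEOREMS 1 AND 2

### A.1 Proof of Proposition 1

Astudillo et al. (2023, Lemmas A.2 and A.3) show that, for any query,

$$\mathbf E_n[\max\mu_{n+1}]\ge\mathbf E_n\big[\max_{x\in X_{n+1}}f(x)\big]-\lambda C_q.$$

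A query containing $\widehat x_n$ and $y$ has exact qEUBO value at least $\max\mu_n+\mathbf E_n[(f(y)-f(\widehat x_n))^+]$. Summed over $y\in\mathcal N$, these positive parts are at least $\max_{\mathcal N}f-f(\widehat x_n)$. Hence $a_n=\mathbf E[\max_{\mathcal N}f-\max\mu_n]$ satisfies

$$a_{n+1}\le(1-1/K)a_n+\lambda C_q\qquad(n\ge n_0).$$

Iterating from $a_{n_0}\le R_0$ proves the claim. ∎

### A.2 Proof of Theorem 1

In the rest of this section, constants may depend on the prior, $q$, $n_0$ and $\kappa$. They never depend on $\lambda$, $n$, the surrogate or the tie-breaking rule. Since $\eta$ is arbitrary, it suffices to bound failure probabilities by fixed multiples of $\eta$.

Write $\operatorname{osc}g=\max g-\min g$ and $\Lambda=\max|\nabla f|$. We use three standard facts about Gaussian measures on $C^1(\mathbb X)$ (Bogachev, 1998).

1. All moments of $\Lambda$ are finite.
2. The support of the prior is its mean plus the closure of $\mathcal H$. For a regular prior this is all of $C^1(\mathbb X)$.
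3. If $h_1,\dots,h_p$ are orthonormal in $\mathcal H$, then $f=f^\perp+\sum_jZ_jh_j$, where $Z$ is standard normal and independent of $f^\perp$.

In addition, a continuous GP on a compact metric space with $\operatorname{Var}(f(x)-f(y))>0$ for all $x\ne y$ almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). This applies to both $f$ and $-f$.

Call time $n$ *$M$-tame* if $\mathbf E_n[\Lambda^4]\le M^4$. At such a time, both $|\mu_n(x)-\mu_n(y)|$ and $\mathrm{sd}_n(f(x)-f(y))$ are at most $M|x-y|$. Therefore

$$\widetilde{\mathbf E}_n|f(x)-f(y)|\le3\kappa M|x-y|.\tag{1}$$

Given $\eta$, choose $M$ with $2\mathbf E[\Lambda^4]\le\eta M^4$. By the Markov and Doob inequalities, the event

$$G=\{\Lambda\le M\text{ and every time is }M\text{-tame}\}$$

has probability at least $1-\eta$.

For $Y=(y_0,\dots,y_k)$, let $\sigma_n(Y)$ be the minimum of $\mathrm{sd}_n(\sum_ia_if(y_i))$ over *unit contrasts*, meaning $\sum_ia_i=0$ and $\sum_ia_i^2=1$. The first lemma shows that uncertainty anywhere in the domain forces the query to spread out.

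**Lemma A.1.** *For all $M,\sigma>0$ there are $\Delta,\rho>0$ with the following property. Suppose $n\ge n_0$ is $M$-tame, $1\le k<q$, and $\sigma_n(y_0,\dots,y_k)\ge\sigma$ for some $y_0,\dots,y_k$. Then, for all $z_1,\dots,z_k\in\mathbb X$:*

*(a) $\alpha_n(X_{n+1})\ge\alpha_n(z_1,\dots,z_k)+\Delta$;*

*(b) some entry of $X_{n+1}$ is at distance more than $\rho$ from every $z_j$.*

*Proof.* Work under the surrogate, and let $U=(f(z_j)-f(z_1))_{j=2}^k$. The contrasts on $y_0,\dots,y_k$ form a space of dimension $k$, so some unit contrast $\ell=\sum_ia_if(y_i)$ is uncorrelated with $U$.

Let $w_i$ be the residual of $f(y_i)-f(z_1)$ after affine regression on $U$. It is a centered Gaussian independent of $U$. Since $\ell-\widetilde{\mathbf E}_n\ell=\sum_ia_iw_i$ and $\widetilde{\mathrm{sd}}_n(\ell)\ge\sigma/\kappa$, some $w_i$ has standard deviation at least $\sigma/(\kappa\sqrt q)$.

For this $i$, the variable $f(y_i)-\max_jf(z_j)$ is $w_i$ plus a function of $U$. By (1), its mean is at least $-3q\kappa M\sqrt d$. Jensen's inequality in $U$ gives, with $Z$ standard normal,

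$$\alpha_n(z_1,\dots,z_k,y_i)-\alpha_n(z_1,\dots,z_k)\ge\mathbf E\Big[\Big(\frac{\sigma Z}{\kappa\sqrt q}-3q\kappa M\sqrt d\Big)^+\Big]=:\Delta>0.$$

These $k+1\le q$ points, repeated if necessary, form a query. This proves (a).

If (b) fails, then (1) gives $\alpha_n(X_{n+1})\le\alpha_n(z_1,\dots,z_k)+3q\kappa M\rho$. This contradicts (a) for $\rho=\Delta/(4q\kappa M)$. ∎

Let $S_n=\max_{x,y}\mathrm{sd}_n(f(x)-f(y))$. If $\bar x$ is the entry of $X_{n+1}$ with the largest surrogate mean, then

$$\alpha_n(X_{n+1})\le\alpha_n(\bar x)+\kappa\sum_{x\in X_{n+1}}\mathrm{sd}_n(f(x)-f(\bar x)).\tag{2}$$

This holds because a variable with nonpositive mean has expected positive part at most its standard deviation.

**Lemma A.2.** *For every $\eta>0$ there is $\delta>0$ such that, with probability at least $1-\eta$, every query has an entry $x$ with $f(x)\ge\min f+\delta$.*

*Proof.* Choose $u>0$ such that $\operatorname{osc}f\ge(3+4M)u$ with probability at least $1-\eta$. Let $\mathcal N$ be a finite $u$-net of $\mathbb X$. Choose $s>0$ with $(q+1)\kappa s\le u$ and $9|\mathcal N|^2s^2\le\eta u^2$.

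Let $T$ be the first time with $S_T\le s$. For $D=f(x)-f(y)$, Doob's $L^2$ inequality gives

$$\mathbf E_T\Big[\sup_{n\ge T}(D-\mathbf E_nD)^2\Big]\le9s^2\qquad\text{on }\{T<\infty\}.$$

Thus, with probability at least $1-\eta$, we have $|D-\mathbf E_nD|\le u$ for all $x,y\in\mathcal N$ and all $n\ge T$. Assume these two events and $G$. Since $f-\mu_n$ is $2M$-Lipschitz,

$$\operatorname{osc}(f-\mu_n)\le(1+4M)u\qquad\text{for all }n\ge T.$$

Suppose $n\ge n_0$ and $S_n\le s$. By (2), $\alpha_n(\bar x)\ge\alpha_n(y)-q\kappa s$ for every $y\in\mathbb X$. Accuracy then gives $\mu_n(\bar x)\ge\max\mu_n-u$. Hence

$$f(\bar x)\ge\max f-(2+4M)u\ge\min f+u.$$

Suppose instead that $n\ge n_0$ and $S_n>s$. Apply Lemma A.1(b) with $k=1$ and $\sigma=s/\sqrt2$. Some entry of $X_{n+1}$ is more than $\rho$ away from the minimizer of $f$. The infimum of $f-\min f$ over such points is almost surely positive, by uniqueness of the minimizer.

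The minimum of $f-\min f$ over the entries of the initial queries is also almost surely positive. The laws of these two positive variables do not depend on $\lambda$ or the surrogate. Choose $\delta\le u$ so that both exceed $\delta$ with probability at least $1-\eta$. ∎

Let $\omega$ collect the initial queries and the Gumbel variables. Then $\omega$ is independent of $f$, and the data are a function $\mathcal D^{(n)}(f,\omega)$. For a finite-dimensional space $V\subset\mathcal H$ and a linear functional $\ell$, put

$$\|\ell\|_V=\max\{\ell(h):h\in V,\ \|h\|_\infty\le1\}.$$

The next lemma says that a direction which does not affect the data cannot be estimated precisely.

**Lemma A.3.** *For every such $V$ and every $\delta>0$ there is $C$ with the following property. Let a linear functional $\ell$ on $C^1(\mathbb X)$ and a number $b$ be determined by $\mathcal D^{(n)}$. Let $A$ be an event on which $\|\ell\|_V\ge1$ and*

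$$\mathcal D^{(n)}(f+h,\omega)=\mathcal D^{(n)}(f,\omega)\quad\text{for all }h\in V\text{ with }\|h\|_\infty\le\delta.\tag{3}$$

*Then $\mathbf P(A,\ |\ell(f)-b|\le t)\le Ct$ for all $t>0$.*

*Proof.* Take an $\mathcal H$-orthonormal basis $h_1,\dots,h_p$ of $V$. Write $f=f^\perp+\sum_jZ_jh_j$ and condition on $(f^\perp,\omega)$. Tile $\mathbb R^p$ by congruent cubes so small that moving $Z$ within a cube changes $f$ by at most $\delta$ in supremum norm.

Within one cube, all values of $Z$ for which $A$ occurs give the same data, and hence the same $(\ell,b)$. Those that also satisfy $|\ell(f)-b|\le t$ lie in a single slab $|\sum_jZ_j\ell(h_j)-b'|\le t$. Since $\|\ell\|_V\ge1$, the vector $(\ell(h_j))_j$ has length bounded below in terms of $V$. The slab therefore meets the cube in volume $O(t)$. Finally, the suprema of the Gaussian density over the cubes have a finite sum. ∎

Let $E_\delta$ be the event that $\lambda|\xi_{m,i}-\xi_{m,j}|\le\delta$ for all $m\le n$ and all $i,j$. Differences of independent Gumbel variables are logistic, so

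$$\mathbf P(E_\delta^c)\le nq^2e^{-\delta/\lambda}\le\eta\quad\text{if }n\le ce^{c/\lambda}\text{ and }c\le\min\{\delta,\eta/q^2\}.\tag{4}$$

For $\lambda=0$, the event $E_\delta$ always holds.

**Lemma A.4.** *For every $\eta>0$ there are $\rho,c>0$ such that, if $n\le ce^{c/\lambda}$, then with probability at least $1-\eta$ each of $X_1,\dots,X_n$ has all its entries more than $\rho$ apart.*

*Proof.* By Lemma A.2, choose $\delta$ such that the event $A$ that every query has an entry with $f\ge\min f+4\delta$ has probability at least $1-\eta$. Choose $c$ as in (4).

Divide $\mathbb X$ into finitely many closed cubes $B$ of diameter at most $\delta/M$. In each cube fix distinct interior points $Y_B=(y_0,\dots,y_{q-1})$. Choose smooth functions $h_i:\mathbb X\to[0,1]$ with disjoint supports in $B$ and $h_i(y_i)=1$, and let $V_B$ be their span. Every unit contrast $\ell$ on $Y_B$ has $\|\ell\|_{V_B}=\sum_i|a_i|\ge1$. Define

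$$A_B=A\cap E_\delta\cap\{\max\nolimits_Bf\le\min f+\delta\}.$$

We claim that (3) holds on $A_B$ with $V=V_B$. Each query has an entry outside $B$ whose utility exceeds that of every point of $B$ by at least $2\delta$, under both $f$ and $f+h$. On $E_\delta$, the winner therefore lies outside $B$, where the two functions agree. The responses coincide, and induction over the queries proves the claim.

Let $T_B$ be the first time $m$ with $\sigma_m(Y_B)<\sigma$. If $T_B\le n$, let $\ell$ be a minimizing unit contrast at that time and let $b=\mathbf E_{T_B}\ell$. Lemma A.3 and Chebyshev's inequality at time $T_B$ give

$$\mathbf P(A_B,\ T_B\le n)\le C_Bt+\sigma^2/t^2.$$

Take $t=\sigma^{2/3}$, and choose $\sigma$ so small that these bounds sum to at most $\eta$.

On $G\cap A\cap E_\delta$, the event $A_B$ holds for a cube containing the minimizer. Thus, with probability at least $1-4\eta$, all times are $M$-tame and some cube has $\sigma_m(Y_B)\ge\sigma$ for all $m\le n$.

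Now apply Lemma A.1(b) with $k=q-1$, taking the $z_j$ to be any $q-1$ entries of the query. This separates the entries of every query after the initial ones. Decreasing $\rho$ separates those of the initial queries with probability at least $1-\eta$. ∎

*Proof of Theorem 1.* Take $\rho$ and $c$ from Lemma A.4. By uniqueness of the maximizer, there is $\delta>0$ such that the set $\{f\ge\max f-4\delta\}$ has diameter at most $\rho$ with probability at least $1-\eta$. Decrease $c$ so that (4) holds for this $\delta$. Let $A$ be the intersection of this diameter event, the event of Lemma A.4, $G$ and $E_\delta$. Then $\mathbf P(A)\ge1-4\eta$.

Divide $\mathbb X$ into finitely many closed cubes $B$ of diameter at most $\delta/(4M)$. Let $B^+$ be the set of points of $\mathbb X$ within distance $\delta/(4M)$ of $B$. Choose a smooth $h_B$ that vanishes outside $B^+$ and equals the sum of the coordinates on $B$. Define

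$$A_B=A\cap\{\widehat x\in B\}\cap\{\min\nolimits_{B^+}f\ge\max f-\delta\}.$$

On $A_B$, consider any of the first $n$ queries. If it has an entry in $B^+$, then all its other entries have $f<\max f-4\delta$ and lie outside $B^+$. The entry in $B^+$ wins even if its utility is changed by $\delta$. Hence (3) holds with $V=\operatorname{span}(h_B)$.

When $\widehat x\in B$, each functional $\ell(f)=\|h_B\|_\infty\,\partial_jf(\widehat x)$ has $\|\ell\|_V=1$. By Lemma A.3, we can choose $t>0$ such that

$$\sum_B\sum_{j=1}^d\mathbf P\big(A_B,\ |\partial_jf(\widehat x)|\le t\big)\le\eta.\tag{5}$$

By uniqueness of $x^*$ and continuity of $\nabla f$, there is $R\in(0,\delta/2]$ such that, with probability at least $1-\eta$,

$$f(x)\ge\max f-R\quad\Longrightarrow\quad|\nabla f(x)-\nabla f(x^*)|\le t.$$

Suppose that this implication and $A$ hold, that $x^*$ is not a vertex, and that $f(x^*)-f(\widehat x)\le R$. Some coordinate of $x^*$ lies in $(0,1)$, so $\partial_jf(x^*)=0$ and $|\partial_jf(\widehat x)|\le t$ for some $j$. If $B$ contains $\widehat x$, then every point of $B^+$ is within $\delta/(2M)$ of $\widehat x$, so $A_B$ holds. Thus one of the events in (5) occurs. The probability in the theorem is therefore at most $6\eta$.

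For $\lambda=0$, Fatou's lemma gives the same bound for the event that $x^*$ is not a vertex and the regret converges to zero. Letting $\eta\to0$ completes the proof. ∎

### A.3 Proof of Theorem 2

The prior has full support, so $x^*$ is not a vertex with some probability $p_*>0$. Theorem 1 with $\eta=p_*/2$ gives $R_n\ge Rp_*/2$ for $n\le ce^{c/\lambda}$. This proves the lower bound.

For the upper bound, constants may also depend on $\epsilon$. Any $J$-Lipschitz function $g$ on $\mathbb X$ satisfies

$$\iint(g(x)-g(y))^2\,dx\,dy\ge c_d\,(\operatorname{osc}g)^{2d+2}/J^{2d}.\tag{6}$$

To see this, integrate over balls of radius $\operatorname{osc}g/(4J)$ around a maximizer and a minimizer. Define the nonincreasing sequence

$$\Phi_n=\mathbf E\iint\operatorname{Var}_n(f(x)-f(y))\,dx\,dy.$$

The function $f-\mu_n$ is $(\Lambda+\mathbf E_n\Lambda)$-Lipschitz. By (6) and Hölder's inequality,

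$$R_n\le\mathbf E[\operatorname{osc}(f-\mu_n)]\le C\Phi_n^{1/(2d+2)}.$$

Suppose $n\ge n_0$ and $R_n>\epsilon$. Then $\mathbf E[S_n^2]\ge\Phi_n$ is bounded below, while $\mathbf E[S_n^4]\le d^2\mathbf E[\Lambda^4]$. By the Paley–Zygmund and Markov inequalities, there are constants $p,s,M>0$ such that, with probability at least $p$, time $n$ is $M$-tame and $S_n\ge s$.

Fix such a history and write $X=X_{n+1}=(x_1,\dots,x_q)$. Lemma A.1(a) with $k=1$, together with (2), gives two entries, say $x_1$ and $x_2$, with

$$\mathrm{sd}_n(f(x_1)-f(x_2))\ge s_0:=\Delta/(q\kappa).$$

Let $f'$ be an independent posterior copy of $f$, with Lipschitz constant $\Lambda'$, and put $v=f(X)-f'(X)$. Differentiating the logistic likelihood along the segment from $f'(X)$ to $f(X)$ gives

$$\begin{aligned}\sum_i\operatorname{Cov}_n\big(f(x_i),\mathbb I\{r(X)=i\}\big)&=\tfrac12\mathbf E_n\big[v\cdot\big(L(f(X))-L(f'(X))\big)\big]\\&=\frac1{2\lambda}\mathbf E_n\int_0^1\sum_{i<j}(L_iL_j)(f'(X)+tv)\,(v_i-v_j)^2\,dt.\end{aligned}$$

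We have $\mathbf E_n[(v_1-v_2)^2]\ge2s_0^2$. The event $\max\{\Lambda,\Lambda'\}>M'$ contributes at most $8dM^4/M'^2$ to this expectation, which is at most $s_0^2$ for a large constant $M'$. Off that event, each $L_i$ in the integral is at least $q^{-1}e^{-M'\sqrt d/\lambda}$. Since $\lambda\le1$, the sum of covariances is at least $qe^{-C_1/\lambda}$ for a constant $C_1$.

The indicators sum to one, so we may replace $f(x_i)$ by $f(x_i)-f(x_1)$ in that sum. Hence, for some $i$, the function $g(x)=\operatorname{Cov}_n(f(x),\mathbb I\{r(X)=i\})$ has $\operatorname{osc}g\ge e^{-C_1/\lambda}$. This function is $M$-Lipschitz, and Cauchy–Schwarz gives

$$(g(x)-g(y))^2\le\operatorname{Var}_n\big(\mu_{n+1}(x)-\mu_{n+1}(y)\big).$$

The law of total variance and (6) now yield

$$\Phi_n-\Phi_{n+1}\ge p\,c_dM^{-2d}e^{-(2d+2)C_1/\lambda}.$$

Since $0\le\Phi_n\le\Phi_0<\infty$, at most $e^{C/\lambda}$ values of $n$ can have $R_n>\epsilon$. ∎

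## B PROOFS OF THEOREMS 3 AND 4

### B.1 Proof of Theorem 3

We may take the prior mean to be zero. The kernel has the form $\psi(|x-y|^2)$ with $\psi\in C^1[0,\infty)$ and $\psi'<0$. For both kernel families, $\mathcal H$ is a dense subspace of $C^1(\mathbb X)$; in the RBF case it contains every polynomial times a fixed Gaussian. Thus nonempty open subsets of $C^1(\mathbb X)$ have positive prior probability.

Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H$. Let $z_{x,y}\in\mathcal H$ represent the functional $g\mapsto g(x)-g(y)$. Then $\|z_{x,y}\|^2=2\psi(0)-2\psi(|x-y|^2)$, which lies between two constant multiples of $|x-y|^2$.

Let $x_m^+$ and $x_m^-$ be the winner and loser of query $m$. Put $z_m=z_{x_m^+,x_m^-}$ and $\phi(t)=\log(1+e^{-t})$. The Laplace surrogate has mean

$$\widehat f_n=\operatorname*{argmin}_{g\in\mathcal H}\ \tfrac12\|g\|^2+\sum_{m\le n}\phi(\langle g,z_m\rangle/\lambda).$$

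It assigns $f(x)-f(y)$ the variance $\langle z_{x,y},H_n^{-1}z_{x,y}\rangle$, where

$$H_n=I+\lambda^{-2}\sum_{m\le n}\phi''(\langle\widehat f_n,z_m\rangle/\lambda)\,z_m\otimes z_m.$$

Let $o$ be the center of the cube and let $v$ be the unit vector along $(1,2,\dots,2^{d-1})$. Suppose $x,y\to o$ with $(x-y)/|x-y|\to v$. By the mean value theorem, $z_{x,y}/\|z_{x,y}\|$ converges uniformly to

$$\zeta(u)=-\sqrt{2/|\psi'(0)|}\ \psi'(|u-o|^2)\ v\cdot(u-o).$$

As a pointwise limit of unit vectors, $\zeta$ belongs to $\mathcal H$ and has norm at most one. Define

$$F(x,y)=\|z_{x,y}\|^2-(\zeta(x)-\zeta(y))^2\ge0.$$

**Lemma B.1.** *Every maximizer $(x,y)$ of $F$ has $\zeta(x)\ne\zeta(y)$.*

*Proof.* The vectors $z_{x,y}$ are not all parallel to $\zeta$, so $\max F>0$ and $x\ne y$. Suppose $\zeta(x)=\zeta(y)$.

If $0<|x_j-y_j|<1$ for some coordinate $j$, move one point within the cube to increase this gap by $t$. The first term of $F$ increases at order $t$. The second is $O(t^2)$, because $\zeta$ is Lipschitz. This contradicts maximality.

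Hence $x-y$ is a nonzero vector in $\{0,\pm1\}^d$, and so $|x-o|=|y-o|$. It follows that $\zeta(x)-\zeta(y)$ is a positive multiple of $v\cdot(x-y)$. This is nonzero by the choice of $v$, a contradiction. ∎

By compactness, there is $\gamma>0$ such that the relatively open set

$$\mathcal S=\{(x,y):|\zeta(x)-\zeta(y)|>4\gamma\}$$

contains all maximizers of $F$. Under the surrogate, $\alpha_n(x,y)$ differs from $\widetilde{\mathrm{sd}}_n(f(x)-f(y))/\sqrt{2\pi}$ by at most $\|\widehat f_n\|_\infty$. Consequently, there is $\beta>0$ such that every maximizer of $\alpha_n$ lies in $\mathcal S$ whenever

$$\|\widehat f_n\|_\infty\le\beta\quad\text{and}\quad\max_{x,y}\big|\langle z_{x,y},H_n^{-1}z_{x,y}\rangle-F(x,y)\big|\le\beta.\tag{7}$$

Call a pair $(x,y)$ *$(\tau,\delta)$-aligned* if

$$|x-o|\le\tau,\qquad\delta/2\le|x-y|\le\delta,\qquad\Big|\frac{x-y}{|x-y|}-v\Big|\le\tau.$$

**Lemma B.2.** *There is $c_1>0$ such that the following holds for all sufficiently small $\tau$ and $\delta$. Let $0<\lambda\le\delta^2$ and $1\le n\le\lambda^{-c_1/\delta}$. Suppose $(x_1^+,x_1^-)$ is $(\tau,\delta)$-aligned and $\zeta(x_m^+)-\zeta(x_m^-)>4\gamma$ for $2\le m\le n$. Then every maximizer of $\alpha_n$ lies in $\mathcal S$.*

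*Proof.* Put $a=\|z_1\|$, which is of order $\delta$, and $\zeta_1=z_1/a$. For small $\tau$ and $\delta$, the function $\zeta_1$ is uniformly close to $\zeta$. We may therefore assume that

$$\langle\zeta_1,z_m\rangle\ge2\gamma\quad(m\ge2),\qquad\max_{x,y}\big|\|z_{x,y}\|^2-\langle\zeta_1,z_{x,y}\rangle^2-F(x,y)\big|\le\beta/2.\tag{8}$$

Let $p=a/\lambda$, which is at least a constant times $\lambda^{-1/2}$. The mode after one query is $\widehat f_1=(t/p)\zeta_1$, where $t(1+e^t)=p^2$. For small $\delta$,

$$\tfrac13\log(1/\lambda)\le\log p\le t\le2\log p.$$

Hence, for $m\ge2$ and a suitable constant $c_1$,

$$\langle\widehat f_1,z_m\rangle/\lambda\ge2\gamma t/a\ge(2c_1/\delta)\log(1/\lambda).$$

If $\delta\le c_1/3$, it follows that

$$\sum_{m=2}^n\exp(-\langle\widehat f_1,z_m\rangle/\lambda)\le\lambda^{c_1/\delta}\le\lambda^3.$$

Both $|\phi'(u)|$ and $\phi''(u)$ are at most $e^{-u}$. The objective defining $\widehat f_n$ therefore has gradient of norm at most $C\lambda^2$ at $\widehat f_1$. Strong convexity gives $\|\widehat f_n-\widehat f_1\|\le C\lambda^2$. For small $\delta$, replacing $\widehat f_1$ by $\widehat f_n$ thus changes each argument of $\phi''$ by at most one. Since $|(\log\phi'')'|\le1$, we obtain

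$$H_n=I+w\,\zeta_1\otimes\zeta_1+J,\qquad w\ge p^2\phi''(t)/e\ge t/6,\qquad0\preceq J\preceq C\lambda I.$$

So $H_n^{-1}$ is within $6/t+C\lambda$ of $I-\zeta_1\otimes\zeta_1$ in operator norm. Also $\|\widehat f_n\|\le t/p+C\lambda^2$. Both bounds tend to zero with $\delta$, uniformly over $\lambda\le\delta^2$. Together with (8), this proves (7). ∎

*Proof of Theorem 3.* Choose disjoint closed balls $B_1,B_2$ inside $\{\zeta>\max\zeta-\gamma/4\}$ that avoid $o$. Let $g_i$ be $\zeta$ plus a smooth nonnegative bump of height $\gamma/2$ supported in $B_i$. The gradient of $g_i$ at $o$ is a positive multiple of $v$.

We can therefore fix a small $\tau$ and open neighborhoods $U_i$ of $g_i$ in $C^1(\mathbb X)$ such that every $f\in U_i$ has three properties:

1. $\|f-\zeta\|_\infty<\gamma$.
2. $f(x)>f(y)$ for every $(\tau,\delta)$-aligned pair $(x,y)$ with $\delta\le\tau$.
3. Every point outside $B_i$ has regret at least $\gamma/8$.

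Let $\delta$ be small, $\lambda\le\delta^2$ and $n\le\lambda^{-c_1/\delta}$. With probability at least $c_2\delta^d$, independently of $f$, the first query is $(\tau,\delta)$-aligned and the other initial queries lie in $\mathcal S$. Fix such initial queries.

Let $\mathcal D_*$ be the data generated when the first entry wins the first query and the entry with larger $\zeta$ wins every later one. By Lemma B.2 and induction, queries $2,\dots,n$ of $\mathcal D_*$ lie in $\mathcal S$. For $f\in U_1\cup U_2$, properties 1 and 2 show that $\mathcal D_*$ is observed with probability at least

$$\tfrac12-ne^{-2\gamma/\lambda}\ge\tfrac14.$$

The last inequality holds for small $\delta$, because $\log n\le c_1\lambda^{-1/2}\log(1/\lambda)$.

The recommendation made from $\mathcal D_*$ lies outside at least one $B_i$. By property 3,

$$R_n\ge c_2\delta^d\cdot\min_i\mathbf P(f\in U_i)\cdot\tfrac14\cdot\tfrac\gamma8=:c_3\delta^d.$$

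Take $\delta=C\epsilon^{1/d}$ with $C\ge1$ and $c_3C^d>1$. Then $R_n>\epsilon$ for all $n\le\lambda^{-c_1/\delta}$. ∎

### B.2 Proof of Theorem 4

**Lemma B.3.** *If the surrogate is $\theta\sim N(\mu,s^2)$ with $\mu<5/4$ and $0<s\le1$, then qEUBO compares alternatives 1 and 2.*

*Proof.* Let $\Gamma(t)=\mathbf E[(t+sZ)^+]$ with $Z$ standard normal. This function is positive and strictly increasing. It is also log-concave, being a convolution of log-concave functions. The three pairs have values

$$\alpha(1,2)=\Gamma(\mu)=\mu+\Gamma(-\mu),\qquad\alpha(2,3)=\mu+\Gamma(\mu-5/2),\qquad\alpha(1,3)=2\Gamma(\mu-5/4).$$

The first exceeds the second because $\mu<5/4$. It exceeds the third because log-concavity gives

$$\frac{\Gamma(\mu-5/4)}{\Gamma(\mu)}\le\frac{\Gamma(0)}{\Gamma(5/4)}\le\frac{1/\sqrt{2\pi}}{5/4}<\frac12.$$

Queries that repeat an alternative have values $0$, $\mu$ and $2\mu-5/2$, all smaller than $\Gamma(\mu)$. ∎

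**Lemma B.4.** *Let $\lambda>0$ and $n\le e^{1/(8\lambda)}$. Suppose the data consist of $n$ wins of alternative 2 over alternative 1. Then each of the four surrogates has $\mu<5/4$ and $0<s\le1$.*

*Proof.* For $n=0$ the surrogate is the prior. For $n\ge1$, the derivative of the log likelihood is

$$b(\theta)=\frac{n}{\lambda(1+e^{\theta/\lambda})}.$$

This function is positive and decreasing. The bound on $n$ and the inequality $ue^{-u}\le1/e$ give

$$(\theta-1/8)\,b(\theta)\le1/e\qquad\text{for all }\theta.\tag{9}$$

The Laplace surrogate has $\mu=b(\mu)$ and $s^{-2}=1-b'(\mu)\ge1$. By (9), $\mu^2-\mu/8\le1/e$, so $\mu<1$.

The other three surrogates are nondegenerate Gaussians. For each, we find a law $\pi$ with mean $\mu$ and variance $s^2$ such that

$$\mathbf E_\pi[\chi b]=\mathbf E_\pi[\theta\chi-\chi']\qquad\text{for }\chi(\theta)=1\text{ and }\chi(\theta)=\theta.\tag{10}$$

*Moment matching.* Take $\pi$ to be the exact posterior and integrate by parts.

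*Variational inference.* Take $\pi$ to be the surrogate. The equations (10) say that the KL divergence is stationary under shifts and dilations of $\theta$.

*EP.* At a fixed point, the surrogate density is $Q\propto\exp(-\theta^2/2+\sum_{m=1}^nt_m)$ with quadratic $t_m$. Each tilted law $\pi_m\propto Qe^{-t_m}/(1+e^{-\theta/\lambda})$ has the same mean and variance as $Q$. Integration by parts gives

$$\mathbf E_{\pi_m}\big[\chi'+\chi(\log Q)'-\chi t_m'+\chi b/n\big]=0.$$

The first three terms are polynomials of degree at most two, so their expectations can be taken under $Q$. The first two then cancel, leaving $\mathbf E_{\pi_m}[\chi b]/n=\mathbf E_Q[\chi t_m']$. Sum over $m$ and use $\sum_mt_m'=(\log Q)'+\theta$. This proves (10) for $\pi=n^{-1}\sum_m\pi_m$.

In all three cases, (10) reads $\mathbf E_\pi[b]=\mu$ and $\mathbf E_\pi[\theta b]=\mu^2+s^2-1$. Since $b$ is decreasing, $s^2-1=\operatorname{Cov}_\pi(\theta,b)\le0$. Taking expectations in (9) gives $\mu^2-\mu/8-1\le1/e$. For $\mu\ge5/4$ the left side is at least $13/32>1/e$, so $\mu<5/4$. ∎

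*Proof of Theorem 4.* Let $\lambda\in(0,1]$ and $n\le e^{1/(8\lambda)}$. By Lemmas B.3 and B.4, qEUBO compares alternatives 1 and 2 through time $n$, as long as alternative 2 keeps winning. Given $\theta\ge1$, alternative 2 wins all $n$ comparisons with probability at least

$$1-ne^{-1/\lambda}\ge1-e^{-7/8}>1/2.$$

Consider the recommendation made after these $n$ wins. If it is 1 or 2, then

$$R_n\ge\tfrac12\mathbf E[(\theta-5/2)^+]>10^{-3},$$

since $\mathbf E[(\theta-5/2)^+]=0.002004\ldots$. If it is 3, the regret is at least $1/2$ when $1\le\theta\le2$, so $R_n\ge\frac14\mathbf P(1\le\theta\le2)>10^{-3}$.

Finally, let $\lambda=0$ and use moment matching. After the first response, the posterior is half-normal, with $|\mu|=\sqrt{2/\pi}$ and $s^2=1-2/\pi$. By Lemma B.3 the same query is asked again, and the posterior does not change. The same regret bounds therefore hold for every $n$. ∎
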